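\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\RR}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The Least Noise Gain of Linear Observers with Many Generic Harmonic Modes for Minimum Phase Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended dynamics observer (EDO) of Feng and Guo uses a model of the disturbance as a substitute for high-gain. We ask how much gain the model itself forces. The plant is a single-input single-output minimum phase system with relative degree $r$ and high-frequency gain $\beta$. The model consists of a constant and $m$ sinusoids with known frequencies in $(0,W]$. Among stable linear time-invariant observers of order at most $D$ that are exact on the model, the least peak-to-peak gain from measurement noise to the disturbance estimate is
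\[
(1+o(1))\,\frac{r!}{|\beta|\,(2r)!}\left(\frac{4W}{\pi}\log\frac{m}{\log D}\right)^{r}
\]
as $m/\log D\to\infty$ and $D-2m\to\infty$. The upper bound holds for all frequencies, and the lower bound for all but a fraction $8/m$ of the frequency vectors. For these generic frequencies the optimal constant cannot be reached when $D-2m$ stays bounded. Thus, for large $m$, every tuning of the EDO loses at least a fixed factor, while any unbounded number of redundant states removes the loss. The same statements hold for output feedback regulators. No convergence rate is prescribed.

\vspace{0.3cm}
\noindent{\bf Keywords:} Extended dynamics observer, high-gain, internal model principle, measurement noise, observer order.
\end{abstract}

\section{Introduction}

An observer can follow an unknown input in two ways. It can contain a model of the input, as in the internal model principle \cite{FW}. It can also be much faster than the input, as in the extended state observer \cite{Han}. The second way needs little prior information, but it amplifies measurement noise \cite{VK}.

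Feng and Guo \cite{FG} combined the two in the extended dynamics observer (EDO). The signals generated by a known matrix $G$ are estimated exactly, and the remainder is attenuated by a bandwidth $\omega_o$. They propose enlarging $G$ as an alternative to raising $\omega_o$ \cite[Remark 5.2 and Section 7]{FG}, and they examine noise only by simulation. This suggests two questions. How much high-gain is forced by a large model $G$, whatever the design? Does the EDO, which spends one state on each mode, pay the least possible price?

We study these questions for the plant
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+B[d(t)+u(t)],\qquad y(t)=Cx(t)+\xi(t),
\end{equation}
with state $x(t)\in\R^n$, scalar control $u$, disturbance $d$, scalar measurement $y$ and bounded noise $\xi$. The plant is minimal and minimum phase, and its transfer function behaves like $\beta s^{-r}$ at infinity. The matrix $G$ generates a constant and $m$ sinusoids with frequencies in a fixed band $(0,W]$. Let $\N(G,D)$ be the infimum of the peak-to-peak gain from $\xi$ to the estimate $\hat d$, over stable linear time-invariant observers of order at most $D$ that are exact on these signals. Put
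\begin{equation}\label{law}
\mu=\frac{m}{\log D},\qquad \omega=\frac W\pi\log\mu,\qquad c_r=\frac{4^r\,r!}{(2r)!},\qquad \N_*=\frac{c_r\,\omega^r}{|\beta|}.
\end{equation}
We prove the following as $\mu\to\infty$. Here ``generic'' excludes a set of frequency vectors of relative measure at most $8/m$, which depends neither on the plant nor on $D$.
\begin{itemize}
\item For generic frequencies, $\N(G,D)\ge(1-o(1))\N_*$, however slowly the observer converges (Theorem \ref{Tlow}).
\item For generic frequencies and bounded $D-2m$, the ratio $\N(G,D)/\N_*$ eventually exceeds a constant larger than one. This covers every tuning of the EDO (Theorem \ref{Tgap}).
\item For all frequencies, $\N(G,D)\le(1+o(1))\N_*$ if $D-2m\to\infty$ (Theorem \ref{Tup}).
\end{itemize}
So a generic model forces the noise gain of a high-gain observer with bandwidth $\omega$. Redundant states first improve the constant. After that they have no first-order effect until $\log D$ reaches a positive power of $m$.

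The cost of an internal model has been studied mainly in quadratic norms. Stoorvogel, Saberi and Sannuti \cite{SSS} showed that regulation does not change the infimal $H_2$ cost, and changes the $H_\infty$ cost only through static conditions at the disturbance frequencies. No growth in $m$ appears there. Waterbed integrals for disturbance observers are studied in \cite{Mur}. For the peak-to-peak norm, Meyer and Boyd \cite{MB} showed that optimal compensators can have arbitrarily large order. Optimal differentiation under bounded noise is treated in \cite{SH} for signals with a bounded higher derivative. One-sided filters that reproduce sums of sinusoids are studied in \cite{Ost} for statistical estimation.

The closest mathematical work known to us concerns interpolation in the Wiener algebra. There the Cauchy--Schwarz inequality gives bounds of order $\sqrt m$ for $m$ boundary nodes \cite[Theorem 8]{SZ}, and random interior nodes were used for lower bounds by Gluskin, Meyer and Pajor and by Bourgain \cite{GMP}. Those problems have no degree constraint, and without one our gain is bounded in $m$ (Remark \ref{Rcontrast}). The competition between the $L^1$ norm of a kernel and the size of its spectrum is known on compact groups from Bo\.zejko and Pe\l czy\'nski \cite{BP} and Bourgain \cite{Bou}. We know of no earlier result that gives the law \eqref{law} or the effect of redundant states. The sources of the individual tools are indicated where they are used.

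Section \ref{S2} describes the exact observers. Section \ref{S3} shows that generic zeros make a transfer function small on the whole band. Section \ref{S4} derives the lower bound, and Section \ref{S5} sharpens it for the EDO. Section \ref{S6} contains the design, Section \ref{S7} treats feedback, and Section \ref{S8} concludes.

We write $\RR$ for the real proper rational functions with all poles in $\re s<0$, and $\deg$ for the McMillan degree. If $F(s)=\hat\nu(s)=\int_{[0,\infty)}e^{-st}d\nu(t)$, then $\|F\|=\|\nu\|$ is the total variation of $\nu$. This is the peak-to-peak gain of $F$. It is submultiplicative, it is unchanged by $s\mapsto cs$ for $c>0$, and it bounds $|F|$ on $\re s\ge0$. The letter $M$ denotes constants that may change from line to line. They may depend on the plant, on $W$ and on a fixed tolerance $\eps$, but not on $m$, $D$ or the frequencies.

\section{Disturbance dynamics and exact observers}\label{S2}

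\begin{assumption}\label{A}
The triple $(A,B,C)$ is minimal and $P(s)=C(s-A)^{-1}B=b(s)/a(s)$, where $a$ is monic of degree $n$ and $b(s)=\beta s^{n-r}+\cdots$, $\beta\neq0$, has no zero in $\re s\ge0$. The real matrix $G$ has simple eigenvalues $i\lambda$, $\lambda\in\Lambda$, where
\[
\Lambda=\{0,\pm\lambda_1,\dots,\pm\lambda_m\}
\]
and $\lambda_1,\dots,\lambda_m\in(0,W]$ are distinct.
\end{assumption}

This assumption is in force throughout. As in \cite{FG}, $\mathbb S$ is the space of bounded signals with bounded weak derivative, with $\|d\|_{\mathbb S}=|d(0)|+\|\dot d\|_\infty$. The space $\Omega(G)$ consists of the real trigonometric polynomials with frequencies in $\Lambda$, and $\mathbb P_Gd$ is a best approximation of $d$ from $\Omega(G)$. The plants for which \cite[Section 5]{FG} designs the EDO are those with $r=n$.

\begin{definition}
An \emph{observer of order $D$} is a real linear time-invariant system with a $D\times D$ Hurwitz state matrix, inputs $u,y$ and scalar output $\hat d$. Feedthrough is allowed. It is \emph{exact} if $\xi=0$ and $d\in\Omega(G)$ imply $d(t)-\hat d(t)\to0$ for all continuous $u$ and all initial states. Its \emph{noise gain} is $\|H\|$, where $H$ is its transfer function from $y$ to $\hat d$.
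\end{definition}

The EDO, with any stabilizing gains, is an exact observer of order $n+2m+1$. We call $E\in\RR$ an \emph{error function} if
\begin{equation}\label{errf}
1-E(s)=O(s^{-r})\ \text{ as } s\to\infty,\qquad E(i\lambda)=0\ \text{ for all }\lambda\in\Lambda .
\end{equation}

\begin{lemma}\label{Lerr}
For an exact observer of order $D$, the function $E=1-HP$ is an error function with $\deg E\le D$, and for all $d\in\mathbb S$,
\begin{equation}\label{est}
\limsup_{t\to\infty}|d(t)-\hat d(t)|\le\|E/s\|\,\|(I-\mathbb P_G)d\|_{\mathbb S}+\|H\|\,\|\xi\|_\infty .
\end{equation}
Conversely, every error function $E$ comes from an exact observer of order at most $\deg E+n$.
\end{lemma}

\begin{proof}
Let $H_u$ be the observer's transfer function from $u$. Take $d=0$ and $u=e^{\sigma t}$ with $\sigma$ large. Exactness gives $H_u+HP=0$, so $E=1+H_u\in\RR$ and $\deg E\le D$. The response of $\hat d$ to $x(0)$ has transform $(1-E)p/b$ for a polynomial $p$, and hence decays. Therefore $d-\hat d=Ed-H\xi$ up to decaying terms, and exactness gives \eqref{errf}. With $e=(I-\mathbb P_G)d$ we have $Ed=(E/s)\dot e$ up to decaying terms, which proves \eqref{est}.

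Conversely, put $H_u=E-1$ and $H=(1-E)/P$. Both lie in $\RR$, and $b$ times the denominator of $E$ is a common denominator. Realize the row $[H_u\ \ H]$ in observability canonical form. The same computation shows that this observer is exact.
\end{proof}

An error function has at least $2m+1$ zeros, so we always take $D\ge2m+1$.

\section{Generic zeros create a stop band}\label{S3}

Very narrow notches can meet \eqref{errf} without making $E$ small between the frequencies. We show that, for generic frequencies, they cannot do so with a small peak-to-peak gain. The first lemma says that the impulse response of a low-order system cannot concentrate on a thin set of times. It is a weighted form of the known bound of the $L^1$ norm by the Hankel singular values \cite{GCP}.

\begin{lemma}\label{Lhank}
Let $F\in\RR$ have impulse response $F(\infty)\delta_0+f$, with $\deg F\le D$ and $\|F\|\le1$. Let $g\ge0$ satisfy $\int_0^Tg\le\kappa T$ for all $T>0$. Then
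\[
\int_0^\infty t|f(t)|^2dt\le D,\qquad\int_0^\infty|f(t)|g(t)\,dt\le6D\kappa .
\]
\end{lemma}

\begin{proof}
The Hankel operator with kernel $f(t+t')$ on $L^2(0,\infty)$ has rank at most $D$ and norm at most one. The first integral is its squared Hilbert--Schmidt norm. Its Schmidt expansion gives $|f(t+t')|\le\sum_{j\le D}|u_j(t)||v_j(t')|$ with unit vectors $u_j,v_j$.

Let $K(t,t')=g(t+t')/(t+t')$ if $1/2\le t'/t\le2$, and $K=0$ otherwise. This kernel is symmetric and
\[
\int_0^\infty K(t,t')dt'=\int_{3t/2}^{3t}\frac{g(\tau)}\tau d\tau\le2\kappa .
\]
By Schur's test its operator norm is at most $2\kappa$. Hence $\int|f|g=3\iint|f(t+t')|K(t,t')\,dt\,dt'\le6D\kappa$.
\end{proof}

We also use a standard sampling inequality, which follows from the Rademacher generalization bound, the contraction lemma and Massart's lemma \cite{MRT}. Let $\mathcal F$ be the convex hull of $J$ measurable functions from $[0,1]$ to $[-1,1]$. Let $\lambda_1,\dots,\lambda_m$ be independent and uniform on $[0,1]$. Then, with probability at least $1-e^{-k}$,
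\begin{equation}\label{rad}
\int_0^1|\phi|\le\frac1m\sum_{j=1}^m|\phi(\lambda_j)|+2\sqrt{\frac{2\log J}m}+\sqrt{\frac k{2m}}\qquad\text{for all }\phi\in\mathcal F .
\end{equation}

\begin{theorem}\label{Tband}
For $m\ge3$ there is a set $\G_m\subset(0,W]^m$ of relative Lebesgue measure at least $1-8/m$ with the following property. Let $(\lambda_j)\in\G_m$, $D\ge m$ and $\mu=m/\log D\ge6$. Then every $F\in\RR$ with $\deg F\le D$ and $F(i\lambda_1)=\dots=F(i\lambda_m)=0$ satisfies
\begin{equation}\label{band}
\frac1W\int_0^W|F(i\lambda)|\,d\lambda\le M\sqrt{\frac{\log\mu}\mu}\ \|F\|,
\end{equation}
where $M$ is an absolute constant.
\end{theorem}

\begin{proof}
By scaling, take $W=1$. Let the $\lambda_j$ be independent and uniform. For each integer $k$ with $\log m\le k\le m/3$, put $T=(m/k)^{4k}$ and consider two events.

The first is \eqref{rad}, with $\mathcal F$ generated by the functions $\pm\cos\lambda t$ and $\pm\sin\lambda t$, $t\in m^{-1}\mathbb Z\cap[0,T]$. Here $J\le4(mT+1)$.

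For the second, associate with $\mathbf j,\mathbf l\in\{1,\dots,m\}^k$ the number $\zeta=\sum_{p\le k}(\lambda_{j_p}-\lambda_{l_p})$. Call the pair off-diagonal if $\mathbf l$ is not a permutation of $\mathbf j$. Then $\zeta$ is a nontrivial integer combination of the $\lambda_j$. Its density is at most one, so $\mathbb E|\zeta|^{-1/2}\le2\sqrt2$. Thus
\[
\Xi=m^{-2k}\sum_{\text{off-diagonal}}\Big(\frac2{T|\zeta|}\Big)^{1/2}
\quad\text{satisfies}\quad\mathbb E\,\Xi\le4(k/m)^{2k}.
\]
The second event is $\Xi\le(k/m)^k$. It fails with probability at most $4\cdot3^{-k}$.

Let $\G_m$ be the set on which both events hold for every $k$. Its complement has probability at most $\sum_{k\ge\log m}5e^{-k}\le8/m$.

Now let $F$ be as in the statement, with $\|F\|\le1$, and take $k=\lceil\log D\rceil$. This $k$ is admissible, and $\mu/2\le m/k\le\mu$. Put $\delta=(\log\mu/\mu)^{1/2}$. Split $F=F_1+F_2$, where $F_2(s)=\int_T^\infty f(t)e^{-st}dt$.

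Choose unimodular $\alpha_j$ with $\alpha_jF_2(i\lambda_j)=|F_2(i\lambda_j)|$, and let $h(t)=m^{-1}\sum_j\alpha_je^{-i\lambda_jt}$. For $T'\ge T$, the mean of $e^{-i\zeta t}$ over $[0,T']$ has modulus at most $\min\{1,2/(T|\zeta|)\}\le(2/(T|\zeta|))^{1/2}$. Expanding $|h|^{2k}$ gives
\[
\frac1{T'}\int_0^{T'}|h|^{2k}\le\frac{k!}{m^k}+\Xi\le2\Big(\frac km\Big)^k .
\]
Apply H\"older's inequality, and then Lemma \ref{Lhank} with $g=|h|^{2k}1_{[T,\infty)}$:
\[
\frac1m\sum_j|F_2(i\lambda_j)|=\int_T^\infty fh\le\Big(\int_T^\infty|f||h|^{2k}\Big)^{1/2k}\le(12D)^{1/2k}\sqrt{\frac km}\le M\delta .
\]
The same bound holds for $F_1$, because $F_1=-F_2$ at the points $i\lambda_j$.

The real and imaginary parts of $F_1(i\lambda)$ lie within $1/m$ of $\mathcal F$ in the uniform norm. Also $\log J\le Mk\log(m/k)$. So \eqref{rad} gives $\int_0^1|F_1(i\lambda)|d\lambda\le M\delta$. Finally, Plancherel's theorem and Lemma \ref{Lhank} give $\int_0^1|F_2(i\lambda)|d\lambda\le(2\pi D/T)^{1/2}\le M\delta$.
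\end{proof}

From now on, $G$ is called \emph{generic} if $(\lambda_1,\dots,\lambda_m)\in\G_m$.

\section{Lower bound for the noise gain}\label{S4}

In the variable $w=\omega/s$, the stop band will turn into a factor $e^{-w}$. We first solve the extremal problem that results. For a finite real measure $\nu$ on $[0,\infty)$ define
\[
E_\nu(w)=1-w^r\hat\nu(1/w),\qquad\psi_\nu(x)=\int\cos(2\sqrt{xt})\,d\nu(t),\qquad\rho_\nu(x)=\frac{c_rx^r-\psi_\nu(x)}{\sqrt{\pi x}} .
\]
The Laplace transform in $x$ of $\cos(2\sqrt{xt})/\sqrt{\pi x}$ is $w^{-1/2}e^{-t/w}$, and $c_r=\sqrt\pi/\Gamma(r+\frac12)$. Hence, for $\re w>0$,
\begin{equation}\label{ident}
\hat\nu(1/w)=w^{1/2}\int_0^\infty\frac{\psi_\nu(x)}{\sqrt{\pi x}}e^{-xw}dx,\qquad E_\nu(w)=w^{r+1/2}\int_0^\infty\rho_\nu(x)e^{-xw}dx .
\end{equation}
Define the measure $\nu_*$ by
\begin{equation}\label{nustar}
\nu_*=\sum_{k\ge0}\nu_k\,\delta_{\pi^2k^2/4},\qquad\text{where }\ c_ry^{2r}=\sum_{k\ge0}\nu_k\cos k\pi y\ \text{ on }[-1,1].
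\end{equation}
The next lemma is a dual form of Bernstein's inequality for functions of exponential type \cite{Akh}, in the variable $\sqrt t$.

\begin{lemma}\label{Lext}
Suppose that $|E_\nu(w)|\le M|1+w|^re^{-\re w}$ for $\re w>0$. Then $\|\nu\|\ge c_r$, and equality implies $\nu=\nu_*$.
\end{lemma}

\begin{proof}
By \eqref{ident}, the Laplace transform of $\int_0^x\rho_\nu$ is $O(e^{-\re w}/|w|)$ on $\re w\ge1$. By the Paley--Wiener theorem this primitive vanishes on $[0,1]$. Thus $\psi_\nu(x)=c_rx^r$ on $[0,1]$, and
\[
c_r=\int\cos(2\sqrt t)\,d\nu(t)\le\|\nu\| .
\]
If equality holds, $\nu$ is carried by the points $\pi^2k^2/4$, where $|\cos(2\sqrt t)|=1$. The identity $\psi_\nu(y^2)=c_ry^{2r}$ then shows that its masses are the coefficients in \eqref{nustar}.
\end{proof}

\begin{lemma}\label{Llim}
Consider a sequence of generic $G$ and exact observers of order at most $D$, along which $\mu\to\infty$ and $|\beta|\,\|H\|/\omega^r\to\kappa<\infty$. Put
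\begin{equation}\label{Phi}
F(s)=\frac{a(s)E(s)}{(s+1)^n},\qquad\Phi(\sigma)=F(\omega\sigma)\Big(\frac\sigma{\sigma+1}\Big)^r .
\end{equation}
Then the functions $\Phi$ are eventually bounded on $\re\sigma\ge0$ by one constant $M_0\ge1$. Along a subsequence,
\begin{equation}\label{Philim}
\Phi(\sigma)\to\frac{\sigma^r-\hat\nu(\sigma)}{(\sigma+1)^r},\qquad\re\sigma>0,
\end{equation}
where $\|\nu\|\le\kappa$ and $\nu$ satisfies the hypothesis of Lemma \ref{Lext}.
\end{lemma}

\begin{proof}
We have $F=(a-bH)/(s+1)^n$. With constants depending on $\kappa$, this gives $\|F\|\le M\omega^r$ and $|F(s)|\le M(1+\omega/|s|)^r$ on $\re s\ge0$. The bound on $\Phi$ follows.

The functions $\beta\omega^{-r}H(\omega\sigma)$ are transforms of measures whose norms tend to $\kappa$. Let $\nu$ be a weak$^*$ limit of a subsequence, in the dual of $C_0[0,\infty)$. Since $\omega^rP(\omega\sigma)\to\beta\sigma^{-r}$, we obtain \eqref{Philim}.

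Apply Theorem \ref{Tband} to $F$, with $D+n$ in place of $D$. Since $\mu^{-1/2}=e^{-\pi\omega/(2W)}$,
\[
\log\int_{-W}^W|F(i\lambda)|d\lambda\le-\frac{\pi\omega}{2W}+O(\log\omega).
\]
Fix $w$ with $\re w>0$, and put $z=\omega/w$. Uniformly on $[-W,W]$, the Poisson kernel at $z$ is
\[
\frac1\pi\re\frac1{z-i\lambda}=(1+o(1))\frac{\re w}{\pi\omega}.
\]
So the band has harmonic measure $\theta=(1+o(1))\,2W\re w/(\pi\omega)$. The function $\Phi(s/\omega)$ is bounded by $|F|$ on the band and by $M_0$ elsewhere on the axis. The Poisson inequality for its logarithm, followed by Jensen's inequality on the band, gives
\[
\log|\Phi(1/w)|\le\log M_0+\theta\log\Big(\frac1W\int_{-W}^W|F(i\lambda)|d\lambda\Big)\le\log M_0-\re w+o(1).
\]
By \eqref{Philim}, $\Phi(1/w)\to E_\nu(w)/(1+w)^r$. This proves the last assertion.
\end{proof}

\begin{theorem}\label{Tlow}
Under Assumption \ref{A}, for every $\eps>0$ there is $\mu_0$ such that
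\begin{equation}\label{low}
\N(G,D)\ge(1-\eps)\N_*
\end{equation}
whenever $G$ is generic and $m/\log D\ge\mu_0$.
\end{theorem}

\begin{proof}
Otherwise Lemma \ref{Llim} applies to a sequence with $\kappa<c_r$. This contradicts Lemma \ref{Lext}.
\end{proof}

\begin{remark}\label{Rshape}
The proof also identifies the shape of an optimal observer. If $G$ is generic, $\mu\to\infty$ and $\|H\|/\N_*\to1$, then the rescaled impulse responses converge weak$^*$ to $\nu_*$. In this sense the observer samples $y$ at the quadratically spaced delays $\pi^2k^2/(4\omega)$. For $r=1$ the weights are $\nu_0=2/3$ and $\nu_k=8(-1)^k/(\pi k)^2$.
\end{remark}

\section{Observers with bounded redundancy}\label{S5}

In the EDO, all but a bounded number of the zeros of $E$ are fixed by $G$. We show that such an observer cannot approach the shape in Remark \ref{Rshape}. Two classical theorems are used.

\emph{Fabry's gap theorem} \cite{Rem}. A power series $\sum_k\alpha_kq^{n_k}$ with $n_k/k\to\infty$ cannot be continued holomorphically across any point of its circle of convergence.

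\emph{Levinson's $\log\log$ theorem} \cite[Chapter VII]{Koo}, in a special case. Let $\Delta$ be an open square centred on the imaginary axis, with sides parallel to the axes. For fixed $M$, the holomorphic functions on $\Delta$ with $\log|f(\sigma)|\le M/|\re\sigma|$ are uniformly bounded on compact subsets of $\Delta$.

\begin{theorem}\label{Tgap}
Under Assumption \ref{A}, for every integer $D_0\ge1$ there are $\gamma>0$ and $m_0$ such that
\begin{equation}\label{gap}
\N(G,D)\ge(1+\gamma)\N_*
\end{equation}
whenever $G$ is generic, $m\ge m_0$ and $2m+1\le D\le2m+D_0$.
\end{theorem}

\begin{proof}
Suppose not. Then Lemma \ref{Llim} applies to a sequence with $D\le2m+D_0$ and $\kappa\le c_r$. By Lemma \ref{Lext}, a subsequence of the functions $\Phi$ converges on $\re\sigma>0$ to
\[
\Phi_*(\sigma)=\frac{\sigma^r-\hat\nu_*(\sigma)}{(\sigma+1)^r},\qquad\hat\nu_*(\sigma)=\sum_{k\ge0}\nu_kq^{k^2},\quad q=e^{-\pi^2\sigma/4}.
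\]
Integration by parts in \eqref{nustar} gives $\nu_k\sim4rc_r(-1)^k/(\pi k)^2$, so the series has radius one. By Fabry's theorem, $\Phi_*$ cannot be continued across any point of the imaginary axis. We now construct such a continuation. Constants below may depend on the sequence, but not on its index.

By \eqref{Phi}, $\Phi$ vanishes on $i\Lambda/\omega$, a set that shrinks to $0$. It has at most $D_0+n+r$ further zeros in the plane, which we call free. Pass to a subsequence along which the free zeros converge on the Riemann sphere. Choose a square $\Delta$ as in Levinson's theorem whose closure avoids $0$ and their limits. Eventually $1/\Phi$ is holomorphic on $\Delta$. Writing $\sigma^*=-\bar\sigma$, we also have
\begin{equation}\label{ratio}
M^{-1}\le\frac{|\sigma-z|}{|\sigma^*-z|}\le M\qquad\text{for all $\sigma\in\Delta$ and all free zeros $z$.}
\end{equation}

Let $\Pi$ be the Blaschke product of the zeros of $\Phi$ in $\re\sigma>0$. These zeros are free, so $|\Pi|\ge1/M$ on $\Delta$ by \eqref{ratio}. The function $\log(M_0|\Pi/\Phi|)$ is nonnegative and harmonic on the right half-plane. At a fixed point where $\Phi_*\ne0$, it stays bounded along the sequence. Harnack's inequality therefore gives
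\[
\log|1/\Phi(\sigma)|\le M/\re\sigma,\qquad\sigma\in\Delta,\ \re\sigma>0 .
\]
For such $\sigma$, each pole of $\Phi$ is closer to $\sigma^*$ than to $\sigma$, and each point of $i\Lambda/\omega$ is equidistant from them. Together with \eqref{ratio}, this gives $|\Phi(\sigma^*)|\ge|\Phi(\sigma)|/M$. Hence $\log|1/\Phi|\le M/|\re\sigma|$ on all of $\Delta$.

By Levinson's and Montel's theorems, a subsequence of $1/\Phi$ converges to a holomorphic function $\Psi$ on $\Delta$. On the right half of $\Delta$ we have $\Psi\Phi_*=1$. So $1/\Psi$ continues $\Phi_*$ across every point of $\Delta\cap i\R$ outside a discrete set, a contradiction.
\end{proof}

\begin{remark}
With $D_0=n+1$, the theorem applies to the EDO under any pole assignment, including the bandwidth scheme of \cite{FG}. The proof uses compactness and gives no numerical value of $\gamma$.
\end{remark}

\section{Observer design with redundant dynamics}\label{S6}

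The design has three parts. First, $O(\log\mu)$ notches of fixed width attenuate all the frequencies. Second, a factor of bounded degree shapes the response at frequencies of order $\omega$. Third, slow modes remove the small error that remains on $\Lambda$.

For $\eta>0$ and a finite set $S=-S\subset[-W,W]$, put
\begin{equation}\label{notch}
R_S(s)=\prod_{\lambda\in S}\frac{s-i\lambda}{s+\eta-i\lambda}\in\RR,\qquad\omega_S=\eta|S| .
\end{equation}
Every factor has modulus at most one on $\re s\ge0$. To save states, the notches must be selected among the given frequencies. We select them by minimizing an energy, in the manner of Fekete points.

\begin{lemma}\label{Lsel}
For every $\eps>0$ there are $\eta,\ell_0,M>0$ with the following property. Let $\ell\ge\ell_0$, and let $X=-X\subset[-W,W]\setminus\{0\}$ be finite with $|X|\ge\ell$. Then there is a set $S=-S\subset X$ such that
\[
\frac\ell M\le\omega_S\le(1+\eps)\frac{2W}\pi\ell,\qquad|R_S(i\lambda)|+|R_S'(i\lambda)|\le M\ell e^{-\ell}\quad(\lambda\in X\setminus S).
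\]
\end{lemma}

\begin{proof}
The function $\varphi_0(x)=\frac12\log(1+x^{-2})$ is convex on $(0,\infty)$ and has integral $\pi$ over $\R$. It equals $\int_0^\infty(v-|x|)_+\varphi_0''(v)dv$. Define
\[
\varphi(x)=\int_{1/v_0}^{v_0}(v-|x|/\eta)_+\,\varphi_0''(v)\,dv\le\varphi_0(x/\eta).
\]
Choose $v_0$ large and then $\eta$ small, so that
\begin{equation}\label{choice}
\chi:=\frac{\int_\R\varphi}{2W+v_0\eta}>\frac{\pi\eta}{2W(1+\eps)} .
\end{equation}
Let $S$ minimize $\sum_{\lambda,\lambda'\in S}\varphi(\lambda-\lambda')-2\ell|S|$ among the symmetric subsets of $X$. Put $U(\lambda)=\sum_{\lambda'\in S}\varphi(\lambda-\lambda')$, an even function. Adding or removing a pair $\pm\lambda$ changes the energy by $\pm4(U(\lambda)-\ell)+2\varphi(0)+2\varphi(2\lambda)$, with the plus sign for adding. Since $\varphi\le\varphi(0)$,
\begin{equation}\label{pot}
U\ge\ell-\varphi(0)\ \text{ on }X\setminus S,\qquad U\le\ell+\varphi(0)\ \text{ on }S .
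\end{equation}
For $v>0$, the Cauchy--Schwarz inequality gives
\[
\sum_{\lambda,\lambda'\in S}(v-|\lambda-\lambda'|)_+=\int\Big(\sum_{\lambda\in S}1_{[\lambda,\lambda+v]}\Big)^2\ge\frac{|S|^2v^2}{2W+v},
\]
and $v^2$ is the integral of $(v-|x|)_+$. By superposition, $\chi|S|^2\le\sum_{\lambda\in S}U(\lambda)\le|S|(\ell+\varphi(0))$. With \eqref{choice}, this is the upper bound for $\omega_S$ when $\ell$ is large. For the lower bound, either $S=X$, or \eqref{pot} gives $|S|\varphi(0)\ge\ell-\varphi(0)$.

At $s=i\lambda$, the factor of $R_S$ with index $\lambda'$ has modulus $e^{-\varphi_0((\lambda-\lambda')/\eta)}\le e^{-\varphi(\lambda-\lambda')}$. For $\lambda\in X\setminus S$, the product is therefore at most $e^{2\varphi(0)-\ell}$, even with one factor omitted. Each factor has derivative at most $1/\eta$ in modulus, which gives the last estimate.
\end{proof}

Let $\HH$ be the space of holomorphic functions on $\re w>0$ whose derivative lies in the Hardy space $H^1$, with norm $\|F\|_\HH=\sup|F|+\int_\R|F'(iy)|dy$. It is a Banach algebra, and its norm is invariant under conformal automorphisms of the half-plane. Passing to the disc shows that the polynomials in $1/(1+w)$ are dense. Hardy's inequality for the half-plane \cite{HT} gives $\|F\|\le|F(\infty)|+\frac12\int_\R|F'(iy)|dy$. Consequently,
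\begin{equation}\label{hardy}
\|F(c/s)\|\le\|F\|_\HH\qquad(F\in\HH,\ c>0).
\end{equation}

\begin{lemma}\label{Lshape}
Fix $\eps,\eta>0$. If $\omega_S$ is large enough, there is $Q\in\RR$ with $\deg Q\le M$ such that $E_0(s)=R_S(s)Q(\omega_S/s)$ satisfies
\begin{gather}
\|s^r(1-E_0)\|\le(1+\eps)c_r\omega_S^r,\label{sh1}\\
\|s^j(1-E_0)\|\le M\omega_S^j\quad(0\le j<r),\qquad\|E_0/s\|\le M/\omega_S .\label{sh2}
\end{gather}
Moreover, $Q(\omega_S/s)/s$ and its derivative are bounded by $M$ on $i\R$. The threshold and the constants do not depend on $S$.
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth, nearly extremal measure.} Let $y_1>1$ be close to one. Take the triangular wave of period $4y_1$ that equals $y$ on $[-y_1,y_1]$. The moduli of its Fourier coefficients sum to $y_1$; this fact underlies M.~Riesz's interpolation formula \cite{Akh}. Multiply the wave by an even trapezoid that equals one on $[-y_1,y_1]$ and has very long flanks. Then convolve with a narrow, smooth, even probability density of compact support. The result is an odd $\tau\in C_c^\infty(\R)$ with $\tau(y)=y$ on $[-1,1]$. It is the Fourier transform of a function whose $L^1$ norm is as close to one as we wish.

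Hence we may write $c_r\tau(y)^{2r}=\int_0^\infty\cos(2yv)g(v)dv$, with $g$ real and $\int_0^\infty|g|\le(1+\eps/3)c_r$. Let $\nu$ be the image of $g(v)dv$ under $v\mapsto v^2$. Then
\[
\|\nu\|\le(1+\eps/3)c_r,\qquad\psi_\nu(x)=c_r\tau(\sqrt x)^{2r}.
\]
By \eqref{ident}, $\hat\nu(1/w)$ is $w^{1/2}$ times an entire function. The function $\rho_\nu$ is smooth, vanishes on $(0,1]$, and is a multiple of $x^{r-1/2}$ for large $x$. Integrating by parts $N\ge r+2$ times gives
\[
Q_*(w):=e^wE_\nu(w)=w^{r+1/2-N}\int_0^\infty\rho_\nu^{(N)}(1+x)e^{-xw}dx .
\]
So $Q_*$ and $Q_*'$ decay faster than any power of $|w|$ as $w\to\infty$ in the half-plane.

\emph{Step 2: rational approximation.} For $V$ holomorphic near $0$ with $V(0)=1$, let $p_V$ be the Taylor polynomial of degree $r-1$ of $(1+w)^{r+3}/V(w)$. For $U\in\HH$ put
\[
Q_{V,U}=\frac{p_V+w^rU}{(1+w)^{r+3}},\qquad H_{V,U}=w^{-r}(1-VQ_{V,U}).
\]
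Let $V_*=e^{-w}$, and define $U_*$ by $Q_*=Q_{V_*,U_*}$. Then $H_{V_*,U_*}=\hat\nu(1/w)$ and
\[
U_*=w^{-r}\big[(1+w)^{r+3}e^w-p_{V_*}\big]-(1+w)^{r+3}e^w\,\hat\nu(1/w).
\]
The first term is entire, so $U_*'=O(|w|^{-1/2})$ on bounded sets. At infinity, $U_*+w^{-r}p_{V_*}$ and its derivative decay rapidly, so $U_*'=O(|w|^{-2})$. Thus $U_*\in\HH$.

The difference $H_{V_*,U}-H_{V_*,U_*}$ is $U_*-U$ times the fixed element $e^{-w}(1+w)^{-r-3}$ of $\HH$. We can therefore fix a real polynomial $U$ in $1/(1+w)$ with
\begin{equation}\label{app}
\|H_{V_*,U}-H_{V_*,U_*}\|_\HH\le\eps c_r/3 .
\end{equation}

\emph{Step 3: replacing $e^{-w}$ by the notches.} Put $V(w)=R_S(\omega_S/w)$ and $Q=Q_{V,U}$. For large $|s|$ we have $\log R_S(s)=-\omega_S/s+O(\omega_S/|s|^2)$, uniformly in $S$. So, along any sequence of sets with $\omega_S\to\infty$, $V\to V_*$ locally uniformly in $\mathbb C$, and $p_V\to p_{V_*}$. On $\re s\ge0$,
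\[
|R_S'(s)|\le\sum_{\lambda\in S}\frac\eta{|s+\eta-i\lambda|^2}\le\frac{M\omega_S}{|s|^2}.
\]
Hence $|V|\le1$ and $|V'|\le M$ on $\re w\ge0$, and there
\[
|VQ|+|(VQ)'|\le M(1+|w|)^{-3}.
\]
The functions $wVQ$ and $w^{-j}(1-VQ)$, $0\le j\le r$, are holomorphic at $0$ and converge locally uniformly on $\re w>-1$. Their derivatives are thus bounded by $M(1+|w|)^{-2}$ on $\re w\ge0$. By dominated convergence they converge in $\HH$. In particular they are bounded in $\HH$, and $H_{V,U}\to H_{V_*,U}$.

With $w=\omega_S/s$ we have $s^j(1-E_0)=\omega_S^jw^{-j}(1-VQ)$ and $E_0/s=wVQ/\omega_S$. So \eqref{sh1} and \eqref{sh2} follow from \eqref{hardy}, \eqref{app} and the bound on $\|\nu\|$. Finally, $Q(1/\sigma)/\sigma$ is a polynomial in $1/(1+\sigma)$ with bounded degree and bounded coefficients. This gives the last assertion.
\end{proof}

Write $\langle f\rangle$ for the mean value of an almost periodic function. The next lemma quantifies the familiar device of adding slow resonators.

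\begin{lemma}\label{Lslow}
Let $\Sigma=-\Sigma\subset\R$ be finite, and let $\phi_{-\lambda}=\overline{\phi_\lambda}$ for $\lambda\in\Sigma$. For small $h>0$ there is $K_h\in\RR$ with $\deg K_h\le|\Sigma|$ and $K_h(i\lambda)=\phi_\lambda$ on $\Sigma$, such that for every fixed $R\in\RR$,
\[
\lim_{h\to0}\|RK_h\|=\Big\langle\Big|\sum_{\lambda\in\Sigma}R(i\lambda)\phi_\lambda e^{i\lambda t}\Big|\Big\rangle .
\]
\end{lemma}

\begin{proof}
Take $K_h=\sum_{\lambda}h\,\phi_\lambda(h)/(s+h-i\lambda)$. The interpolation matrix tends to the identity. So the coefficients $\phi_\lambda(h)$ exist, are unique and tend to $\phi_\lambda$. Uniqueness makes $K_h$ real. Since $\|(s-i\lambda)/(s+h-i\lambda)\|=2$,
\[
\Big\|\frac{h\,(R(s)-R(i\lambda))}{s+h-i\lambda}\Big\|\le2h\,\Big\|\frac{R(s)-R(i\lambda)}{s-i\lambda}\Big\|\to0 .
\]
Thus $\|RK_h\|=\int_0^\infty he^{-ht}|\sum_\lambda R(i\lambda)\phi_\lambda e^{i\lambda t}|\,dt+o(1)$, and these Abel means converge to the mean value.
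\end{proof}

When $D$ is very large, we also place resonators at combination frequencies. Let $k\Lambda$ be the set of sums of $k$ elements of $\Lambda$, repetitions allowed. These sets increase with $k$, and
\begin{equation}\label{count}
|k\Lambda|\le\binom{2m+k}k\le\Big(\frac{3em}k\Big)^k\qquad(1\le k\le m).
\end{equation}
The comparison of $L^\infty$ and $L^{2k}$ norms used below is a known argument; see \cite{Bar}.

\begin{lemma}\label{Lcomb}
Let $Y$ be real rational, with $|Y|+|Y'|\le\delta$ on $i[-W,W]$. For every $k\ge1$ there is $Z\in\RR$ such that
\[
Z=Y\ \text{ on }i\Lambda,\qquad\deg Z\le|(2k-1)\Lambda|,\qquad\|Z\|\le M\delta\,|k\Lambda|^{1/2k}.
\]
\end{lemma}

\begin{proof}
Extend $Y(i\lambda)$ from $[-W,W]$ linearly to zero at $\pm2W$, and by zero beyond. By Plancherel's theorem and the Cauchy--Schwarz inequality, the extension equals $\int_\R g(t)e^{-i\lambda t}dt$, with $g$ real and $\int|g|\le M\delta$.

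For $f\in\Omega(G)$, the function $f^k$ has its frequencies in $k\Lambda$. The Cauchy--Schwarz inequality for its coefficients gives
\[
\sup_\R|f|\le\kappa\,\langle f^{2k}\rangle^{1/2k},\qquad\kappa=|k\Lambda|^{1/2k}.
\]
Let $f_0$ minimize $\frac1{2k}\langle f^{2k}\rangle-\int fg$ on $\Omega(G)$, and put $\phi=f_0^{2k-1}$. Then $\langle\phi f\rangle=\int fg$ for all $f\in\Omega(G)$. So the Fourier coefficient of $\phi$ at $\lambda\in\Lambda$ is $Y(i\lambda)$. Taking $f=f_0$ gives
\[
\langle|\phi|\rangle\le\langle f_0^{2k}\rangle^{1-1/2k}\le\kappa\int|g| .
\]
Now apply Lemma \ref{Lslow} to the coefficients of $\phi$, with $\Sigma=(2k-1)\Lambda$ and $R=1$.
\end{proof}

\begin{theorem}\label{Tup}
Under Assumption \ref{A}, for every $\eps>0$ there are $D_0$, $\mu_0$ and $M$ with the following property. If $D\ge2m+D_0$ and $m/\log D\ge\mu_0$, then every $G$ admits an exact observer of order at most $D$ with noise gain at most $(1+\eps)\N_*$. In particular,
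\begin{equation}\label{up}
\N(G,D)\le(1+\eps)\N_* .
\end{equation}
This observer has $\|E\|\le M$ and satisfies, for all $d\in\mathbb S$,
\begin{equation}\label{final}
\limsup_{t\to\infty}|d(t)-\hat d(t)|\le\frac M\omega\|(I-\mathbb P_G)d\|_{\mathbb S}+(1+\eps)\frac{c_r\omega^r}{|\beta|}\|\xi\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Let $\eps<1/2$, put $\ell=(\frac12+\eps)\log\mu$, and take $\eta$ from Lemma \ref{Lsel}. Once a set $X$ is specified, Lemmas \ref{Lsel} and \ref{Lshape} provide $S$, $Q$ and $E_0$, with
\begin{equation}\label{omS}
\omega/M\le\omega_S\le(1+\eps)(1+2\eps)\,\omega .
\end{equation}
Put $Y_0(s)=(s+1)^{r+1}Q(\omega_S/s)/s$. This function and its derivative are bounded by $M$ on $i[-W,W]$. For $Z\in\RR$ define
\begin{equation}\label{Edef}
E=E_0-\frac{sZ}{(s+1)^{r+1}}=\frac{s\,(R_SY_0-Z)}{(s+1)^{r+1}} .
\end{equation}
Then $E$ is an error function if $Z=R_SY_0$ at the points $\pm i\lambda_j$. We find such a $Z$ with
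\begin{equation}\label{Zsmall}
\|Z\|\le M\ell^2e^{-\ell}\sqrt\mu\,\log\mu,\qquad\deg E+n\le D .
\end{equation}

\emph{Case 1: $m<\mu\log^2\mu$.} Take $X=\Lambda\setminus\{0\}$. Let $Z=R_SK_h$, where $K_h$ comes from Lemma \ref{Lslow} with $\Sigma=X\setminus S$ and $\phi_\lambda=Y_0(i\lambda)$. The interpolation conditions hold on $\Sigma$ by construction, and on $S$ because $R_S$ vanishes there. By Parseval's identity,
\[
\lim_{h\to0}\|Z\|\le\Big(\sum_{\lambda\in\Sigma}|R_S(i\lambda)Y_0(i\lambda)|^2\Big)^{1/2}\le M\ell e^{-\ell}\sqrt m .
\]
Also $\deg E\le|S|+|\Sigma|+\deg Q+r+1\le2m+M$. So \eqref{Zsmall} holds for small $h$ and a suitable $D_0$.

\emph{Case 2: $m\ge\mu\log^2\mu$.} Take for $X$ the nonzero points of a uniform symmetric grid in $[-W,W]$. Since $|S|\le M\ell$ for every grid, we can choose it so fine that each point of the band is within $e^{-\ell}$ of $X\setminus S$. On $i\R$ we have $|R_S'|+|R_S''|\le M\ell^2$. Hence $|R_S|+|R_S'|\le M\ell^2e^{-\ell}$ on the whole band.

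Apply Lemma \ref{Lcomb} with $Y=R_SY_0$ and $k=\lfloor m/(\mu\log^2\mu)\rfloor\ge1$. By \eqref{count}, for large $\mu$,
\[
|k\Lambda|^{1/2k}\le M\sqrt\mu\,\log\mu,\qquad\log|2k\Lambda|\le4k\log\mu\le\frac{4\log D}{\log\mu}\le\frac12\log D .
\]
Thus $\deg E+n\le M\log D+\sqrt D\le D$, and \eqref{Zsmall} holds again.

In both cases $\|Z\|\le M\mu^{-\eps}\log^3\mu\le1/\omega$ for large $\mu$. Therefore $\|s^j(E-E_0)\|\le M/\omega$ for $-1\le j\le r$. With \eqref{sh2} and \eqref{omS}, this gives $\|E\|\le M$ and $\|E/s\|\le M/\omega$.

Since the plant is minimum phase, $1/P$ is the sum of $s^r/\beta$, a polynomial of degree less than $r$, and an element of $\RR$. So $H=(1-E)/P$ satisfies
\[
\|H\|\le(1+\eps)c_r\omega_S^r/|\beta|+M\omega^{r-1}\le\big[(1+\eps)^{r+1}(1+2\eps)^r+M/\omega\big]\N_* .
\]
Start from a smaller $\eps$, enlarge $\mu_0$, and apply Lemma \ref{Lerr}.
\end{proof}

\begin{remark}
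The first term of \eqref{final} has the form of the estimate in \cite[Theorem 5.1]{FG}, with bandwidth $\omega_o=\omega$. For the plant simulated there, $r=2$ and $\beta=1$. If $D-2m\to\infty$ and $D$ is polynomial in $m$, its least generic noise gain is $(1+o(1))\,4W^2\log^2m/(3\pi^2)$.
\end{remark}

\begin{remark}\label{Rcontrast}
Take the fixed function $E_0=1-(s+1)^{-r}$ in the first expression of \eqref{Edef}, and apply Lemma \ref{Lcomb} to $Y=(s+1)^{r+1}E_0/s$. For all $G$ and $k\ge1$, this gives
\[
\N\big(G,\ |(2k-1)\Lambda|+M\big)\le M|k\Lambda|^{1/2k}.
\]
With $k=1$ we obtain $O(\sqrt m)$, the bound provided by slow resonators alone. With $k$ a small multiple of $m$ we obtain a bounded gain at order $e^{cm}$, for any fixed $c>0$ and large $m$. By Theorem \ref{Tlow}, no subexponential order does this for generic $G$. For the periodic model $\lambda_j=jW/m$ we have $|k\Lambda|=2km+1$, so $k=\lceil\log m\rceil$ gives a bounded gain at order $O(m\log m)$. Hence the exceptional set in Theorem \ref{Tlow} cannot be removed.
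\end{remark}

\section{Output feedback}\label{S7}

A real proper linear controller $u=-\mathcal Ky$ is called a \emph{regulator} if the closed loop is exponentially stable and $x(t)\to0$ whenever $\xi=0$ and $d\in\Omega(G)$. It need not be built from an observer. Let $\N_c(G,D)$ be the infimum of the peak-to-peak gain from $\xi$ to $u$ over regulators of order at most $D$.

\begin{theorem}
The bounds \eqref{low}, \eqref{gap} and \eqref{up} hold with $\N_c$ in place of $\N$, under the hypotheses of the respective theorems and with possibly different constants $\mu_0$, $m_0$, $\gamma$ and $D_0$.
\end{theorem}

\begin{proof}
For a regulator of order $D$, the function $E=(1+P\mathcal K)^{-1}\in\RR$ maps $d$ to $u+d$ and has degree at most $D+n$. For $d\in\Omega(G)$ the steady state has $x=0$, and hence $u+d=0$. So $E$ is an error function. The transfer function from $\xi$ to $u$ is $-(1-E)/P$. By Lemma \ref{Lerr}, $\N_c(G,D)\ge\N(G,D+2n)$.

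Conversely, fix a proper stabilizing controller $\mathcal K_0$ and put $E_1=(1+P\mathcal K_0)^{-1}$. Take $E$ and $H$ from Theorem \ref{Tup}. Let $E_c=EE_1$ and $\mathcal K=(E_c^{-1}-1)/P$. This controller is proper, has degree at most $\deg E+M$, and satisfies $(1+P\mathcal K)^{-1}=E_c$. The functions
\[
E_c,\qquad PE_c=E\cdot PE_1,\qquad\mathcal KE_c=H+E\cdot\mathcal K_0E_1
\]
lie in $\RR$, so the loop with a minimal realization of $\mathcal K$ is exponentially stable. The first two vanish on $i\Lambda$. Thus $u+d\to0$ and $y\to0$ when $\xi=0$ and $d\in\Omega(G)$, and observability gives $x\to0$. The gain from $\xi$ to $u$ is $\|\mathcal KE_c\|\le\|H\|+M$.

Changing $D$ by a bounded amount changes $\N_*$ by a factor $1+o(1)$, so all three bounds carry over.
\end{proof}

\section{Conclusions}\label{S8}

For minimum phase plants and linear time-invariant designs, exactness on $m$ generic frequencies in $(0,W]$ forces the noise gain of a high-gain observer with bandwidth $(W/\pi)\log(m/\log D)$. We have found the sharp constant as $m/\log D\to\infty$. It is attained asymptotically exactly when $D-2m\to\infty$, so the EDO can be improved by states that model nothing in the plant or the disturbance.

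The design uses slow modes, and we make no claim about its transients. The exact constant for the EDO itself and the best constant in the first term of \eqref{final} are not determined here.

\end{document}
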